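\documentclass[12pt, oneside, leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper,scale={0.7,0.8}]{geometry}
\usepackage{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{prob}{Problem}
\numberwithin{equation}{section}
\setenumerate{label={(\arabic*)},nolistsep}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Characterizations of the gamma distribution by the moment estimator of its shape parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many moments of the squared sample coefficient of variation, the reciprocal of the moment estimator of shape, are shown to characterize a gamma distribution if and only if its shape parameter is rational. The exponential distribution is characterized by the distributions of this estimator at two sample sizes, $2$ and any $n\geq 3$. No regularity or moment conditions are imposed on the parent distribution.
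\end{abstract}

\section{Introduction and preliminaries}

The gamma family, with densities
$$
f(x;\alpha,\lambda)=\frac{x^{\alpha-1}e^{-x/\lambda}}{\Gamma(\alpha)\lambda^\alpha},\qquad x>0,
$$
is a standard model for waiting times and other positive data. Let $X_1,X_2,\dots$ be independent observations from an arbitrary distribution on $(0,\infty)$, called the parent. The moment estimator of $\alpha$ is $\hat\alpha_n=\bar X^2/S^2\in(0,\infty]$, where $S^2=n^{-1}\sum_{i\leq n}(X_i-\bar X)^2$. It is equivalent to the bounded statistic
$$
Z_n=\frac{\sum_{i\neq j}X_iX_j}{(X_1+\dots+X_n)^2}=1-\frac1n\Big(1+\frac1{\hat\alpha_n}\Big),
$$
and $1-Z_n$ is the statistic of Greenwood \cite{greenwood}, which is used to test exponentiality. We write $E_\alpha$ for expectation under a gamma parent with shape $\alpha$.

For a gamma parent, Royen \cite{royen} gave series for the distribution of Greenwood's statistic. Nowak \cite{nowak} found closed forms for $n=2$ and, when $\alpha\in\{1,2\}$, for $n=3$. He also asked whether a distributional identity for $\hat\alpha_2$ characterizes the exponential law. Our subject is the general question behind his problem: how much must be known about the distribution of $\hat\alpha_n$ before the parent has to be gamma?

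The answer depends on the arithmetic nature of $\alpha$. Our main result, Theorem~\ref{main}, says that \emph{finitely many of the numbers $EZ_n^k$ characterize the gamma distribution with shape $\alpha$ if and only if $\alpha$ is rational}. We also show that the exponential distribution is characterized by two sample sizes (Theorem~\ref{two}), and by three moments (Proposition~\ref{explicit}).

Many characterizations of the gamma law assume that $\bar X$ is independent of a scale invariant statistic, see Lukacs \cite{lukacs}, Hwang and Hu \cite{hwang}, and Lin and Stoyanov \cite{lin}. Here only the distribution of the invariant statistic is available. Questions of this kind for the normal law were studied by Bondesson \cite{bond77,bond83}. For the gamma law, the distribution of $X_1/X_2$ is not enough (Mauldon \cite{mauldon}). The closest positive result known to us is due to Kotlarski \cite{kotlarski}.

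\begin{thm}[Kotlarski]\label{kot}
If $(X_1/X_3,X_2/X_3)$ has the same joint distribution as under a gamma parent with shape $\alpha$, then the parent is gamma with shape $\alpha$.
\end{thm}

This theorem requires a whole two-dimensional distribution. It is not used in our proofs.

We start with $n=2$. Let $X_1,X_2$ have density $f(\cdot;\alpha,1)$ and let $Y>0$ be independent of them. Nowak observed that
\begin{equation}\label{nowak}
\frac{X_1^2+X_2^2}{(X_1+X_2)^2}=_{\textup{st}}\frac{(X_1+Y)^2+X_2^2}{(X_1+Y+X_2)^2}
\end{equation}
when $Y$ is standard exponential. His Problem 1 asks for the converse, which is false.

\begin{prop}
For all sufficiently small $c>0$ the function
$$
e^{-y}\Big[1+c\Big(\frac{\alpha+2}{2}y^2-3(\alpha+1)y+2\alpha+1\Big)\Big],\qquad y>0,
$$
is a density, and \eqref{nowak} holds when $Y$ has this density.
\end{prop}

\begin{proof}
The function is positive for small $c$. It is a linear combination of $f(\cdot;j,1)$, $j=1,2,3$, with weights $1+c(2\alpha+1)$, $-3c(\alpha+1)$ and $c(\alpha+2)$, whose sum is one. Adding shape parameters, we obtain for imaginary $s$
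$$
E\Big(\frac{X_1+Y}{X_2}\Big)^s=\Big[1+\frac s\alpha+\frac{c\,s(s^2-\alpha^2)}{\alpha(\alpha+1)}\Big]E\Big(\frac{X_1}{X_2}\Big)^s .
$$
The last expectation is real and the bracket has real part one. Hence $|\log((X_1+Y)/X_2)|=_{\textup{st}}|\log(X_1/X_2)|$, which is \eqref{nowak}.
\end{proof}

The distribution of $\hat\alpha_2$ does not determine the parent either, since $\hat\alpha_2$ is unchanged when each $X_i$ is replaced by $1/X_i$. In the exponential case any one further sample size removes all ambiguity. Below, $c$ and $C$ are positive constants that may change from line to line.

\begin{thm}\label{two}
Fix $n\geq3$. Suppose that the distribution of $\hat\alpha_2$, and the probabilities $P(\hat\alpha_n>x)$ for all sufficiently large $x$, are the same as under an exponential parent. Then the parent is exponential.
\end{thm}

\begin{proof}
We have $1/\hat\alpha_2=\tanh^2(\frac12\log(X_1/X_2))$, and $\log(X_1/X_2)$ is symmetric. So the first hypothesis gives
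$$
EX_1^{i\xi}=\Gamma(1+i\xi)\,m(\xi),\qquad |m(\xi)|=1,\quad \xi\in\R,
$$
with $m$ continuous and $m(0)=1$. We have to show that $m$ is a character of $\R$.

On the Euclidean space $H=\{y\in\R^n:\sum y_j=0\}$ define
$$
\Theta(\xi)=\prod_j m(\xi_j),\qquad w(y)=\Big(\frac1n\sum_je^{y_j}\Big)^{-n},\qquad
\omega(y)=\Big(\frac{ne^{y_i}}{\sum_je^{y_j}}-1\Big)_{i\leq n}.
$$
The map $\omega$ is a diffeomorphism of $H$ onto the simplex $\{z\in H:\min z_i>-1\}$. All its derivatives are bounded, $|\omega|<n$, and $\omega'(0)$ is the identity. Also $w\leq Ce^{-c|y|}$ and $\nabla\log w=-\omega$, so $w$ is a Schwartz function. Direct calculation gives
\begin{equation}\label{add}
w(x+y)=w(x)w(y)\big(1+\omega(x)\cdot\omega(y)/n\big)^{-n}.
\end{equation}
For a Schwartz function $F(y)=\int_H\check F(\xi)e^{i\xi\cdot y}d\xi$ put $\nu(F)=\int_H\check F\,\overline\Theta\,d\xi$. Then
$$
T\kappa=\nu\big(w\cdot(\kappa\circ\omega)\big)
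$$
is a continuous linear functional on the space of smooth functions $\kappa(\zeta)$ on the ball $|\zeta|\leq n$ of $H$.

Let $V$ be the orthogonal projection of $(\log X_1,\dots,\log X_n)$ on $H$. Then $\omega(V)=(X_i/\bar X-1)_{i\leq n}$ and $|\omega(V)|^2=n/\hat\alpha_n$. Under an exponential parent $V$ has density $c_nw$ and $\omega(V)$ is uniform on the simplex. Under our parent the characteristic function of $V$ is multiplied by $\Theta$, so its density at $x$ is $c_n\nu(w(x+\cdot))$. By \eqref{add}, the density of $\omega(V)$ with respect to the uniform distribution is
$$
z\mapsto T\big[(1+z\cdot\zeta/n)^{-n}\big].
$$
By the second hypothesis its average over $|z|<\rho$ is one for all small $\rho$. The binomial series converges with all derivatives in $\zeta$, and shows that this average equals $\sum_jb_j\rho^{2j}\,T[|\zeta|^{2j}]$, with $b_0=1$ and all $b_j>0$. Hence $T1=1$ and $T[|\zeta|^{2j}]=0$ for $j\geq1$. Summing the exponential series gives $T[e^{-|\zeta|^2/(2s^2)}]=1$ for every $s>0$. In terms of
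$$
\Psi_s(y)=w(sy)\exp\big(-|\omega(sy)|^2/(2s^2)\big),
$$
which satisfies $\int\check\Psi_s=\Psi_s(0)=1$, this reads
\begin{equation}\label{zero}
\int_H\check\Psi_s(\xi)\big(1-\overline{\Theta(\xi/s)}\big)\,d\xi=0 .
\end{equation}

We now let $s\to0$. Since $\omega(sy)/s=\int_0^1\omega'(\theta sy)y\,d\theta$, every derivative of $\Psi_s(y)$ in $(s,y)$ is bounded by $\Psi_s(y)$ times a polynomial in $|y|$, uniformly for $0\leq s\leq1$. Moreover $|\omega(y)|\geq c\min(|y|,1)$. Thus $\Psi_s(y)\leq Ce^{-c|y|^2}$ if $s|y|\leq1$, and $\Psi_s(y)\leq Ce^{-cs|y|-c/s^2}$ otherwise. In both cases $\Psi_s(y)\leq Ce^{-c|y|^{2/3}}$. Taylor's formula in $s$ therefore gives
$$
\Psi_s(y)=e^{-|y|^2/2}\Big(1-\frac s2\sum_jy_j^3\Big)+O(s^2)
$$
in the Schwartz space. Consequently $\check\Psi_s=\phi\,(1+isq)+O(s^2)$ in $L^1(H)$, where $\phi$ is the standard normal density on $H$ and $q$ is a real polynomial.

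Put $I_s=\int\phi(\xi)|1-\Theta(\xi/s)|^2d\xi$. As $|\Theta|=1$, we have $\operatorname{Re}(1-\overline\Theta)=|1-\Theta|^2/2$. The real part of \eqref{zero} and the Cauchy--Schwarz inequality yield $I_s\leq Cs\sqrt{I_s}+Cs^2$. So $I_s=O(s^2)$, and with $R=1/s$
\begin{equation}\label{small}
\int_{|\xi|\leq R}|1-\Theta(\xi)|^2d\xi=O(R^{n-3}),\qquad R\to\infty .
\end{equation}

The last step is in the spirit of the linearity test of \cite{blr}. Fix $\tau\in\R$ and let $\chi(x)=m(x+\tau)/m(x)$. For $\xi\in H$,
$$
|\chi(\xi_1)-\chi(\xi_2)|=\big|\Theta(\xi+(\tau,0,-\tau,0,\dots,0))-\Theta(\xi+(0,\tau,-\tau,0,\dots,0))\big| .
$$
Integrate the square over $|\xi_j|\leq R$, $j\neq3$, and use \eqref{small}. If $\chi_R$ is the mean of $\chi$ on $[-R,R]$, the result is
$$
4R\int_{-R}^R|\chi-\chi_R|^2=\int_{-R}^R\int_{-R}^R|\chi(\xi_1)-\chi(\xi_2)|^2d\xi_1d\xi_2=O(1).
$$
Letting $R\to\infty$ shows that $\chi$ is constant on every bounded interval. Thus $m(x+\tau)=m(x)m(\tau)$, so $m(\xi)=\lambda^{i\xi}$ for some $\lambda>0$, and $X_1$ is exponential with mean $\lambda$.
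\end{proof}

For $n=3$ this strengthens the case $\alpha=1$ of Theorem \ref{kot}, and gives a converse to two formulas of \cite{nowak}.

\begin{cor}
The parent is exponential if and only if $1/\hat\alpha_2$ has the beta distribution $B(1/2,1)$ and $P(\hat\alpha_3>x)=2\pi/(3\sqrt3\,x)$ for all sufficiently large $x$.
\end{cor}

We turn to general $\alpha$ and to finitely many moments. We use interchangeably the variables
$$
u\in\R,\qquad t=e^u,\qquad v=\frac1{1+t},\qquad p=1-v,
$$
and write $D=d/du=-vp\,d/dv$ and $(x)_j=x(x+1)\cdots(x+j-1)$. Let $L(t)=Ee^{-tX_1}$, and let $L^\circ=v^\alpha$ be the Laplace transform of $f(\cdot;\alpha,1)$. For a function $g$ put $g_0=g$ and
$$
g_j=(-t)^j\frac{d^jg}{dt^j}=(-1)^jD(D-1)\cdots(D-j+1)g,\qquad \|g\|_j^2=\int_\R g_j^2\,du\qquad(j\geq1).
$$
Since $L_j=E(tX_1)^je^{-tX_1}$, every parent satisfies
\begin{equation}\label{bounds}
0\leq L_j\leq j!\quad(j\geq0),\qquad \int_\R L_j\,du=\Gamma(j)\quad(j\geq1).
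\end{equation}
If $g$ is a linear combination of such Laplace transforms, Plancherel's theorem gives
\begin{equation}\label{planch}
\|g\|_k^2=\frac1{2\pi}\int_\R\prod_{j=1}^{k-1}(\xi^2+j^2)\,|\widehat{Dg}(\xi)|^2d\xi .
\end{equation}
In particular $\|g\|_k$ increases with $k$.

Next we express the moments through $L$, as in \cite{fuchs,albrecher}. The formula $x^{-2k}=\int t^{2k}e^{-tx}du/\Gamma(2k)$ gives
\begin{equation}\label{moments}
EZ_n^k=\frac1{\Gamma(2k)}\sum_{\mathbf j}C_{\mathbf j}\int_\R L_{j_1}\cdots L_{j_n}\,du,
\end{equation}
where $(\sum_{i\neq j}x_ix_j)^k=\sum_{\mathbf j}C_{\mathbf j}x_1^{j_1}\cdots x_n^{j_n}$. In each monomial all exponents are at most $k$ and at least two are positive. The terms with exactly two positive exponents are the $\binom n2$ terms $(2x_ix_j)^k$. In particular
\begin{equation}\label{size2}
EZ_2^k=2^k\|L\|_k^2/\Gamma(2k).
\end{equation}
As $L$ decreases from $1$ to $0$, we may write $-DL=\Pi(L)$. The function $\Pi$ is continuous on $[0,1]$, positive inside and zero at the ends. We have
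\begin{equation}\label{means}
EZ_n=n(n-1)\int_0^1\Pi(z)z^{n-2}dz,\qquad (\Pi^2)'(L)=2D^2L .
\end{equation}
For the gamma parent this function is $\Pi_\circ(z)=\alpha z(1-z^{1/\alpha})$.

The first lemma computes the derivative of $EZ_n^k$ with respect to the parent at the gamma law. Put $\psi_{n,k}(x)=E(Z_n^k\mid X_1=x)$, where $X_2,\dots,X_n$ have density $f(\cdot;\alpha,1)$. We label the sample size $n\geq2$ by
$$
d=(n-2)\alpha,
$$
and define
$$
\sigma(F)=\int_0^1F\,v^{2\alpha-1}p\,dv,\qquad e_m=v^m\big[(m+2\alpha+2)p-2\big].
$$
One checks that $\sigma(e_m)=0$ for $m\geq0$.

\begin{lem}\label{linear}
We have
\begin{equation}\label{psi}
n\psi_{n,k}(x)=c_{d,k}\int_0^1e^{-tx}\,G_{d,k}\,v^{\alpha-1}dv,\qquad G_{d,k}=v^dF_{d,k},
\end{equation}
where $c_{d,k}\neq0$ and $F_{d,k}$ is a monic polynomial in $p$ of degree $2k-1$, divisible by $p^{k-1}$. Moreover:
\begin{enumerate}
\item For fixed $k$, the number $c_{d,k}$ and the coefficients of $F_{d,k}$ are rational functions of $d$. As $d\to\infty$, $|c_{d,k}|\asymp d^{2k+1}$ and
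\begin{equation}\label{asym}
F_{d,k}=p^{2k-1}-\frac{2k(2k-1)}{d}\,p^{2k-2}+O(d^{-2}).
\end{equation}
\item $c_{d,1}G_{d,1}=-n(n-1)\alpha\,e_d$.
\item $\sigma(G_{d,k})=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The sum $\Sigma=X_2+\dots+X_n$ is gamma with shape $\beta=d+\alpha$. It is independent of $Q=(X_2^2+\dots+X_n^2)/\Sigma^2$. With $Y=\Sigma/(x+\Sigma)$ we have $Z_n=2Y-(1+Q)Y^2$, and for $r\geq1$
$$
EY^r=\frac1{\Gamma(r)}\int_0^\infty t^{r-1}e^{-tx}E(\Sigma^re^{-t\Sigma})\,dt=\frac{(\beta)_r}{\Gamma(r)}\int_0^1e^{-tx}v^{\beta-1}p^{r-1}dv .
$$
Putting $\mu_j=E(1+Q)^j$, we obtain \eqref{psi} with
$$
c_{d,k}F_{d,k}=n\sum_{j=0}^k(-1)^j\binom kj2^{k-j}\mu_j\frac{(\beta)_{k+j}}{\Gamma(k+j)}\,p^{k+j-1}.
$$
The moments $EQ^j=E(X_2^2+\dots+X_n^2)^j/(\beta)_{2j}$ are rational in $d$. Since $0\leq Q\leq1$ and $EQ=(\alpha+1)/(\beta+1)$, we have $\mu_j=1+O(1/d)$ and $\mu_1(\beta+1)=d+2\alpha+2$. This proves (1) and (2).

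The expectation of $Z_n^k$ under $f(\cdot;\alpha,\lambda)$ does not depend on $\lambda$. By symmetry and \eqref{psi}, its derivative at $\lambda=1$ is $n\int\psi_{n,k}\,\partial_\lambda f\,dx=-\alpha c_{d,k}\sigma(G_{d,k})$. This proves (3).
\end{proof}

Rationality enters through the factor $v^d$. If $\alpha=a/b$ with positive integers $a,b$, the sample sizes $2,2+b,2+2b,\dots$ correspond to $d=0,a,2a,\dots$, and their functions $G_{d,k}$ are all polynomials in $v$. The next lemma shows that three consecutive sizes of this kind produce the intermediate powers of $v$.

\begin{lem}\label{span}
Let $\alpha=a/b$. There are a positive multiple $d_0$ of $a$ and rational functions $A_{rik}$, finite on $[d_0,\infty)$, such that
\begin{equation}\label{elim}
e_{d+r}=\sum_{i=0}^2\sum_{k=1}^{2a}A_{rik}(d)\,G_{d+ai,k}
\end{equation}
for $0\leq r<a$ and all $d\in\mathcal D=\{d_0,d_0+a,d_0+2a,\dots\}$.
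\end{lem}

\begin{proof}
Regard $d$ as a variable. Let $\mathcal V$ be the span over the field $\R(d)$ of $1$ and the polynomials $v^{ai}F_{d+ai,k}$ with $0\leq i\leq2$, $k\geq1$ and $ai+2k\leq4a$. They all have degree less than $4a$ in $p$. Let $\mathcal V_\infty$ be the real vector space of limits of those elements of $\mathcal V$ that converge as $d\to\infty$. We claim that $\mathcal V_\infty$ contains every polynomial of degree less than $4a$.

By \eqref{asym} it contains $1$, the odd polynomials in $p$ of degree less than $4a$, and $v^ap^{2k-1}$ for $2k\leq3a$. The even part of the last polynomial is $\frac12p^{2k-1}\Delta$, where
$$
\Delta=(1-p)^a-(1+p)^a .
$$
The polynomial $\Delta$ is odd and has degree at least $a-1$. If a multiple of $p\Delta$ has degree less than $4a$, its even part is therefore $\Delta$ times an odd polynomial of degree at most $3a-1$. So all such multiples belong to $\mathcal V_\infty$.

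For $1\leq l\leq a$ expand
$$
\Phi(x,p)=p^{2l}\big(x-(1-p)^a\big)\big(x-(1+p)^a\big)=\sum_{i,k} s_{ik}\,x^ip^{2k}.
$$
Here $i\leq2$, $k\geq1$ and $ai+2k\leq4a$. By \eqref{asym},
$$
\sum_{i,k} s_{ik}v^{ai}F_{d+ai,k}=\frac{\Phi(v^a,p)}p-\frac{\Phi_{pp}(v^a,p)}d+O(d^{-2}),
$$
where $\Phi_{pp}$ is the second partial derivative with $x$ held fixed. The first term is zero because $v=1-p$. Multiplying by $-d$, we see that $\mathcal V_\infty$ contains
\begin{align*}
\Phi_{pp}(v^a,p)={}&-2a^2p^{2l}(1-p^2)^{a-1}\\
&+\Delta\big[4la\,p^{2l-1}(1-p)^{a-1}-a(a-1)p^{2l}(1-p)^{a-2}\big].
\end{align*}
The second line is a multiple of $p\Delta$ of degree less than $4a$. Hence $p^{2l}(1-p^2)^{a-1}\in\mathcal V_\infty$ for $1\leq l\leq a$.

Write $\Delta=pU(p^2)$. Then $\deg U<a$ and $U(1)=-2^a\neq0$. So every polynomial $g(s)$ is congruent modulo $U(s)$ to $(1-s)^{a-1}\tilde g(s)$ for some $\tilde g$ of degree less than $a$. The difference $p^2g(p^2)-p^2(1-p^2)^{a-1}\tilde g(p^2)$ is then a multiple of $p\Delta$. Thus $p^2g(p^2)\in\mathcal V_\infty$ whenever its degree is less than $4a$, and the claim is proved.

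By the claim, $\mathcal V$ has $4a$ elements whose coefficient matrix tends to the identity. This matrix is invertible over $\R(d)$, so $\mathcal V$ consists of all polynomials over $\R(d)$ of degree less than $4a$. In particular it contains $v^{-d}e_{d+r}$. Taking $d_0$ beyond the poles of the coefficients gives \eqref{elim} with an additional term $A(d)v^d$. Applying $\sigma$ shows that $A(d)=0$ for $d\in\mathcal D$.
\end{proof}

We can now prove the main result. It concerns the finite system of equations
\begin{equation}\label{system}
EZ_n^k=E_\alpha Z_n^k,\qquad 2\leq n\leq N,\quad 1\leq k\leq N .
\end{equation}
Replacing $Z_n$ by $1/\hat\alpha_n$ or by Greenwood's statistic gives an equivalent system.

\begin{thm}\label{main}
Let $\alpha>0$.
\begin{enumerate}
\item If $\alpha$ is rational, there is $N=N(\alpha)$ such that every parent satisfying \eqref{system} is a gamma distribution with shape $\alpha$.
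\item If $\alpha$ is irrational, then for every $N$ the system \eqref{system} is satisfied by parents that are not gamma. They can be chosen to have smooth densities whose ratio to $f(\cdot;\alpha,1)$ is uniformly as close to one as we please.
\end{enumerate}
\end{thm}

\begin{proof}
We begin with (2). The function $1$ and the functions $\psi_{n,k}$ are linearly independent. Indeed, in a linear relation the coefficient of $1$ is zero, because $\psi_{n,k}(x)\to0$ as $x\to\infty$. By \eqref{psi} and uniqueness of the Laplace transform, what remains is a relation between the functions $v^{(n-2)\alpha}F_{d,k}$. As $\alpha$ is irrational, different $n$ contribute different powers of $v$. For a fixed $n$ the polynomials $F_{d,k}$ have different degrees. So the relation is trivial.

Being analytic, these functions are also independent on $(1,2)$. Choose smooth $\varphi_j$ supported in $(1,2)$ and biorthogonal to the finite family consisting of $1$ and $n\psi_{n,k}$, $n,k\leq N$. Choose also a smooth $\varphi\not\equiv0$ supported in $(3,4)$, and put
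$$
g=f(\cdot;\alpha,1)+s\varphi+\sum_js_j\varphi_j .
$$
The integrals $\int g$ and $\int Z_n^k\prod_i g(x_i)\,dx$ are polynomials in $s$ and the $s_j$. Their Jacobian matrix with respect to the $s_j$ at the origin is the identity. By the implicit function theorem, for small $s\neq0$ there are $s_j=O(s)$ that leave all these integrals unchanged. Then $g$ is a positive density satisfying \eqref{system}. It agrees with $f(\cdot;\alpha,1)$ outside $(1,4)$ but not on $(3,4)$, so it is not a gamma density. This proves (2).

To prove (1), let $\alpha=a/b$. Suppose that for every $N$ some parent satisfies \eqref{system} and is not gamma with shape $\alpha$. Rescale it so that $L=L^\circ$ at $u=0$, and put
$$
h=L-L^\circ,\qquad \eps=\|h\|_{2a}>0,\qquad \eta=h/\eps,\qquad J(F)=\int_0^1hF\,v^{\alpha-1}dv .
$$
These objects depend on $N$. All limits below are taken as $N\to\infty$ unless stated otherwise, and constants do not depend on $N$. We shall show that $\|\eta\|_{2a}\to0$, although $\|\eta\|_{2a}=1$.

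\emph{Step 1: $h$ tends to zero.} By \eqref{bounds} and \eqref{means} the functions $\Pi^2$ are uniformly bounded and uniformly Lipschitz. By \eqref{system}, each uniform limit point of $\Pi$ has the same moments on $[0,1]$ as $\Pi_\circ$. Hence $\Pi\to\Pi_\circ$ uniformly. The inverse function of $u\mapsto L$ is $z\mapsto\int_z^{2^{-\alpha}}dy/\Pi(y)$. So $L\to L^\circ$ pointwise, and uniformly by monotonicity.

All $D^jh$ are bounded uniformly in $N$. Landau's inequality $\sup|Dg|^2\leq2\sup|g|\sup|D^2g|$ therefore gives $\sup|h_j|\to0$ for every $j$. By \eqref{bounds}, $\eps^2\leq2\Gamma(2a)\sup|h_{2a}|\to0$.

\emph{Step 2: the linear terms are of order $\eps^2$.} Substitute $L=L^\circ+h$ in \eqref{moments}. By Lemma \ref{linear} and \eqref{system},
\begin{equation}\label{expand}
c_{d,k}J(G_{d,k})+R_{n,k}=0\qquad(N\geq n,k).
\end{equation}
Here $R_{n,k}$ is a fixed linear combination of integrals of products of $n$ factors $h_j$ or $L^\circ_j$, with $j\leq k$ and with at least two factors from $h$. There are two types of products.
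\begin{itemize}[nolistsep]
\item[(i)] The product contains some $L_j^\circ=(\alpha)_jv^\alpha p^j$ with $j\geq1$. This factor is at most $Ce^{-c|u|}$.
\item[(ii)] It contains no such factor. Then it contains $h_ih_j$ with $i,j\geq1$.
\end{itemize}
All factors are bounded, and $|h(u)|\leq|u|^{1/2}\|h\|_1$ since $h$ vanishes at $u=0$. For both types the Cauchy--Schwarz inequality gives $|R_{n,k}|\leq C_{n,k}\|h\|_k^2$.

Let $W$ be the space of polynomials $F$ divisible by $v^{d_0}$ with $\sigma(F)=0$. The $e_m$, $m\geq d_0$, form a basis of $W$. Only $k\leq2a$ occurs in Lemma \ref{span}, so that lemma and \eqref{expand} give
\begin{equation}\label{second}
J(F)=O(\eps^2)\qquad\text{for every }F\in W .
\end{equation}

\emph{Step 3: sample size two controls all derivatives of $\eta$.} For $l>\max(d_0,2a)$ let
$$
A=D(D+\alpha)(D+\alpha+1)\cdots(D+\alpha+l-2).
$$
By Plancherel's theorem, $\int(Ag)^2du$ is given by \eqref{planch} with the weight $\prod_{j=0}^{l-2}(\xi^2+(\alpha+j)^2)$. It is therefore at least $c_l\|g\|_l^2$. It is also a linear combination of $\|g\|_1^2,\dots,\|g\|_l^2$. By \eqref{size2}, $\int(AL)^2du=\int(AL^\circ)^2du$ for $N\geq l$, that is,
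$$
\int(Ah)^2du=-2\int Ah\cdot AL^\circ\,du .
$$
Since $(D+x)v^x=xv^{x+1}$, we have $AL^\circ=-(\alpha)_lv^{\alpha+l-1}p$. The operator $D$ preserves the space $v^{\alpha+l-1}p\,\R[v]$. Hence $2A^*AL^\circ=v^\alpha p\,B_l$, where $A^*$ is the formal adjoint and $B_l$ is a polynomial divisible by $v^{l-1}$.

Integration by parts gives $2\int Ah\cdot AL^\circ du=J(B_l)$. There are no boundary terms, as $AL^\circ$ and its derivatives decay exponentially in $|u|$. The same calculation with $DL^\circ=-\alpha v^\alpha p$ in place of $h$ gives $-\alpha\sigma(B_l)=\int D[(AL^\circ)^2]\,du=0$. Thus
\begin{equation}\label{coercive}
\|\eta\|_l^2\leq C_l\,|J(B_l)|/\eps^2,\qquad B_l\in W .
\end{equation}
By \eqref{second}, every norm $\|\eta\|_l$ stays bounded. So each $\eta_j$ with $j\geq1$ is uniformly bounded, and $|\eta|\leq|u|^{1/2}$.

Along a subsequence, $\eta$ converges locally uniformly with all derivatives to some $\eta^*$. By \eqref{second} and Step 1, $\int_0^1\eta^*Fv^{\alpha-1}dv=0$ for $F\in W$. The function $v^\alpha p$ has the same property. Choose $\theta\in\R$ so that $\int_0^1(\eta^*-\theta v^\alpha p)v^{d_0+\alpha-1}dv=0$. Since $W$ and $v^{d_0}$ span $v^{d_0}\R[v]$, all moments of this integrand vanish. Hence $\eta^*=\theta v^\alpha p$. But $\eta^*$ vanishes at $u=0$, so $\eta^*=0$.

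\emph{Step 4: the limiting equations.} It remains to exclude that the mass of $\eta$ escapes to $u=\pm\infty$. Along a further subsequence the limits
$$
\Lambda(F)=\lim J(F)/\eps^2\quad(F\in W),\qquad q_k=\lim\int_{-\infty}^0\eta_k^2\,du\quad(k\geq1)
$$
all exist.

Divide \eqref{expand} by $\eps^2$. The terms of type (i) tend to zero by Step 3 and dominated convergence. The terms of type (ii) with a third factor from $h$ tend to zero by Steps 1 and 3. The remaining terms come from the monomials $(2x_ix_j)^k$, and are multiples of $\int\eta_k^2v^d\,du$. For $d>0$ this integral tends to $q_k$, because $v^d-\mathbf 1_{\{u<0\}}$ is integrable in $u$. Therefore
\begin{equation}\label{limit}
c_{d,k}\Lambda(G_{d,k})=-\binom n2\frac{2^kq_k}{\Gamma(2k)},\qquad d\in\mathcal D,\quad k\geq1 .
\end{equation}
For $k=1$ this says $\Lambda(e_d)=q_1/\alpha$, by Lemma \ref{linear}(2). Define
$$
\tilde\Lambda(F)=\Lambda(F)+\frac{q_1}{2\alpha}F\big|_{p=0},\qquad z_m=\tilde\Lambda(e_m).
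$$
Then $z_d=0$ and $\tilde\Lambda(G_{d,1})=0$ for $d\in\mathcal D$. For $k\geq2$ the polynomial $G_{d,k}$ vanishes at $p=0$. So, by \eqref{limit} and Lemma \ref{linear}(1), $\tilde\Lambda(G_{d,k})=\Lambda(G_{d,k})$ is a rational function of $d$ of order $O(d^{1-2k})$. Lemma \ref{span} now shows that
$$
z_{d+r}=\rho_r(d),\qquad d\in\mathcal D,\quad 0\leq r<a,
$$
where the $\rho_r$ are rational functions and $\rho_0=0$.

\emph{Step 5: $\Lambda$ vanishes.} Suppose that some $\rho_r$ is nonzero. Let $\gamma\in\mathbb Z$ be the largest order of growth at infinity of the nonzero $\rho_r$. As $d\to\infty$ in $\mathcal D$, the limits $y_r=\lim z_{d+r}/d^\gamma$ exist for all $r\geq0$. They form a nonzero sequence of period $a$ with $y_0=0$.

Since $\sigma(G_{d,k})=0$, we can write $d\,G_{d,k}=\sum_{r=0}^{2k-2}\theta_r(d)e_{d+r}$. Divide this identity by $d\,v^d$ and let $d\to\infty$. The left side tends to $p(1-v)^{2k-2}$, and the $e_{d+r}/(d\,v^d)$ tend to the linearly independent polynomials $pv^r$. Hence $\theta_r(d)\to(-1)^r\binom{2k-2}r$. On the other hand, $\sum_r\theta_r(d)z_{d+r}=d\,\tilde\Lambda(G_{d,k})=O(d^{2-2k})$. It follows that
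$$
\sum_{r=0}^{2k-2}(-1)^r\binom{2k-2}ry_r=0\qquad\text{whenever }2-2k<\gamma .
$$
Write $y_r=\sum_{\zeta^a=1}\hat y_\zeta\zeta^r$. Then $\sum_\zeta\hat y_\zeta(1-\zeta)^{2k-2}=0$ for all large $k$. The numbers $(1-\zeta)^2$ are distinct, because two different points of the unit circle cannot have sum $2$. By Vandermonde's determinant, $\hat y_\zeta=0$ for $\zeta\neq1$. So $y_r$ is constant, and equal to $y_0=0$, a contradiction.

We have shown that $\tilde\Lambda=0$ on $W$. Now \eqref{limit} with $k=2$ gives $q_2=0$. Since
$$
\int_{-\infty}^0\eta_2^2\,du=\int_{-\infty}^0\big[(D^2\eta)^2+(D\eta)^2\big]du-(D\eta)^2\big|_{u=0}
$$
and the last term tends to zero, we get $q_1\leq q_2=0$. Thus $\Lambda=\tilde\Lambda=0$. By \eqref{coercive}, $1=\|\eta\|_{2a}\leq\|\eta\|_l\to0$. This contradiction proves (1).
\end{proof}

The principle behind part (2), that finitely many equations can single out a point only if their gradients there are linearly dependent, was used for graph limits by Lov\'asz and Szegedy \cite{lovasz}. The proof of part (1) gives no value of $N(\alpha)$. When $1/\alpha$ is an integer there is an explicit answer.

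\begin{prop}\label{explicit}
Let $\alpha=1/b$ with $b$ a positive integer. If the four numbers $EZ_2$, $EZ_2^2$, $EZ_{b+2}$ and $EZ_{2b+2}$ have their gamma values, then the parent is gamma with shape $\alpha$. Moreover, every parent satisfies
\begin{equation}\label{ineq}
45\,EZ_2^2-40\,EZ_3+20\,EZ_4+2\geq0,
\end{equation}
with equality if and only if it is exponential.
\end{prop}

\begin{proof}
Here $\Pi_\circ=\alpha(z-z^{b+1})$, so $\Pi_\circ''<0$ on $(0,1)$. The quantity
$$
I=\int_0^1\big[\Pi\,(\Pi'-\Pi_\circ')^2-\Pi_\circ''\,(\Pi-\Pi_\circ)^2\big]dz
$$
is nonnegative. It vanishes exactly when $\Pi=\Pi_\circ$, that is, when $L(t)=(1+\lambda t)^{-\alpha}$ for some $\lambda>0$. By \eqref{planch}, \eqref{size2} and \eqref{means},
$$
\int_0^1\Pi\,\Pi'^2dz=\int_\R(D^2L)^2du=\tfrac32EZ_2^2-\tfrac12EZ_2 .
$$
Integration by parts gives $-2\int\Pi\,\Pi'\Pi_\circ'=\int\Pi^2\Pi_\circ''$. Hence
$$
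I=\tfrac32EZ_2^2-\tfrac12EZ_2+\int_0^1\Pi\,\big(\Pi_\circ'^2+2\Pi_\circ\Pi_\circ''\big)dz-\int_0^1\Pi_\circ^2\Pi_\circ''\,dz .
$$
The polynomial $\Pi_\circ'^2+2\Pi_\circ\Pi_\circ''$ is a combination of $1$, $z^b$ and $z^{2b}$. By \eqref{means}, $I$ depends only on the four listed moments, which proves the first assertion. For $b=1$ the polynomial is $1-8z+8z^2$ and the last integral is $-1/15$. So the left side of \eqref{ineq} equals $30I$.
\end{proof}

By Theorem \ref{main}, the distributions of finitely many $\hat\alpha_n$ characterize each gamma law with rational shape, in particular each Erlang and each chi-square law, up to scale. For irrational shape we have shown only that finitely many moments fail, and the following question remains open.

\begin{prob}
Do the whole distributions of $\hat\alpha_n$ at finitely many sample sizes characterize a gamma law with irrational shape? Does Theorem \ref{two} extend to every $\alpha>0$?
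\end{prob}

\end{document}
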